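# Unbiased Policy Gradients for Rectangular Robust Markov Decision Processes: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

For rectangular $\ell_p$-ball uncertainty, the robust policy gradient (RPG) has a closed form that is as cheap to compute as a standard policy gradient. Kumar et al. left open whether it can also be estimated without bias from nominal samples. We show that an unbiased estimator with bounded variance and bounded expected sample size exists for all such problems if and only if $1<p\le2$. In that range, we give a model-free estimator that uses a constant expected number of rollouts. For $2<p<\infty$, allowing bias does not restore the usual rate: error $\epsilon$ takes $\Theta(\epsilon^{-2(p-1)})$ samples, so one gradient costs more than a near-optimal robust policy. More generally, we determine exactly which moments of the output and of the sample size can be bounded together. All lower bounds for $\ell_p$-balls hold with four states.

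## 1 Introduction

Robust Markov decision processes (MDPs) evaluate a policy under the worst model in an uncertainty set [1, 2]. For rectangular $\ell_p$-balls, Kumar, Derman, Geist, Levy and Mannor [3] showed that the worst kernel differs from the nominal one by a rank-one matrix. They deduced formulas for the robust occupation measure and for RPG. Given the nominal kernel, these can be evaluated in $\tilde O(S^2A\log\epsilon^{-1})$ time, as in the non-robust case.

Policy gradient methods are mostly used when the kernel is not given. A single rollout then provides an unbiased, finite-variance estimate of the non-robust gradient [4]. The robust formula contains a second occupation measure, started from a signed vector that depends nonlinearly on the unknown value function. Whether the robust occupation measure has an unbiased estimator, and how bias and variance can be controlled, is left open in [3, Sec. 4.2].

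We settle both questions. Let $q$ be the conjugate exponent of $p$. Our contributions are as follows.

*(i)* For $p>1$, an unbiased RPG estimator can have a bounded $m$-th moment of its sample size and a bounded $k$-th moment of its output exactly when
$$2m(1-1/k)<q-1\qquad\text{or}\qquad q\text{ is an even integer.}$$
For $p=1$, no such estimator exists in general.

*(ii)* For $1<p\le2$, we give an explicit unbiased estimator whose expected cost does not depend on the number of states.

*(iii)* For $2<p<\infty$, we find the optimal trade-off between bias, variance and cost.

*(iv)* If nonnegativity constraints on the kernel can bind, then for every $p$, unbiasedness is incompatible with bounded variance and bounded expected cost.

## 2 Related work

Convergence analyses of RPG commonly assume access to exact or accurate gradients [5, 6]. With a generative model, an $\epsilon$-optimal policy for $\ell_p$-balls can be learned from $\tilde O(\epsilon^{-2})$ samples [7], but this does not control the gradient. Ziemann et al. [8] prove two-point lower bounds for policy gradient estimation in non-robust linear control.

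Randomized multilevel Monte Carlo [9, 10] removes the bias of smooth functions of a mean. Robust reinforcement learning applies it to Bellman updates, either exactly [11, 12] or with a truncation that reintroduces bias [13]. Our upper bounds use this randomization, the antithetic differences of [10], and the generalized jackknife [14]. We know of no earlier lower bound for unbiased estimation of RPG.

The closest work in technique concerns Bernoulli factories [15, 16]. Holtz, Nazarov and Peres [17] showed that, for non-integer exponents, the Hölder smoothness of a function of a coin's bias determines the best tail for the number of tosses. Lemmas 4.3 and 4.4 follow that principle. They cover several parameters, signed unbounded outputs, and the critical exponent, all of which we need. That information inequalities force unbiasedly estimable functions to be regular is classical [18, 19]. Table 1 lists the main consequences for RPG.

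**Table 1.** Estimation from nominal samples. Both yes/no columns require bounded expected sample size. The last column hides constants that depend on the problem.

| Uncertainty | Unbiased gradient, bounded variance | Exact draw from the occupation measure | Samples for gradient error $\epsilon$ |
|---|---|---|---|
| None [4] | yes | yes | $O(\epsilon^{-2})$ |
| $1<p<3/2$ | yes | yes | $O(\epsilon^{-2})$ |
| $3/2\le p<2$ | yes | no | $O(\epsilon^{-2})$ |
| $p=2$ | yes | yes | $O(\epsilon^{-2})$ |
| $2<p<\infty$ | no | no | $\Theta(\epsilon^{-2(p-1)})$ |
| $p\in\{1,\infty\}$ | no | no | unbounded |

## 3 Preliminaries

**Notation.** Let $\kappa_q(v):=\min_{\omega}\|v-\omega\mathbf 1\|_q$. By duality, this is the maximum of $\langle u,v\rangle$ subject to $\|u\|_p\le1$ and $\langle u,\mathbf 1\rangle=0$. We write $u(v)$ for a maximizer. For $1<q<\infty$ and non-constant $v$, it is unique:
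$$u(v)=\nabla\kappa_q(v)=\frac{\varphi(v-\omega_q(v)\mathbf 1)}{\kappa_q(v)^{q-1}},\qquad \varphi(t):=\operatorname{sign}(t)|t|^{q-1}.$$
Here $\varphi$ acts entrywise and $\omega_q(v)$ is the root of $\sum_s\varphi(v(s)-\omega)=0$.

For $\zeta=j+\eta$ with $j\ge0$ an integer and $\eta\in(0,1]$, let $\Lambda^\zeta$ be the class of functions whose $j$-th derivatives are locally $\eta$-Hölder. The symbol $\lesssim$ hides constant factors.

### 3.1 Robust Markov decision processes

Consider a finite MDP with $S$ states, discount $\gamma\in(0,1)$, horizon $H:=1/(1-\gamma)$, initial distribution $\mu$, and nominal model $(P,R_0)$. In the $(s,a)$-rectangular ball, each reward may move by $\alpha_{s,a}$. Each row $P(\cdot|s,a)$ may move by a zero-sum vector of $\ell_p$-norm at most $\beta_{s,a}$. We set $r(s,a):=R_0(s,a)-\alpha_{s,a}$ and assume $|r|\le1$.

Fix a policy $\pi$ in a differentiable family. A superscript $\pi$ denotes averaging over actions. Let $\mathcal K$ be the compact set of nominal kernels whose ball contains only transition kernels. For $P\in\mathcal K$, the results of [3, Secs. 3–5] give the robust value, Q-value, occupation measure, return and gradient:
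$$v=r^\pi+\gamma P^\pi v-\gamma\kappa_q(v)\beta^\pi,\qquad Q(s,a)=r(s,a)+\gamma\langle P(\cdot|s,a),v\rangle-\gamma\beta_{s,a}\kappa_q(v),\tag{1}$$
$$d^\top=\mu^\top\big(I-\gamma(P^\pi-\beta^\pi u(v)^\top)\big)^{-1},\qquad \rho=\langle\mu,v\rangle,\qquad g=\sum_{s,a}d(s)Q(s,a)\nabla\pi_s(a).\tag{2}$$
The $s$-rectangular ball obeys the same formulas with its radii multiplied by $(\pi_s(a)/\|\pi_s\|_q)^{q-1}$ [3, Thm. 4.3]. Our $\ell_p$ results cover both cases.

We assume that $r^\pi$ is not constant, since otherwise every kernel is a worst kernel. By (1), $v$ is then not constant.

### 3.2 Estimators

A *skeleton* consists of all the data above except $P$. An estimator knows the skeleton and may randomize. It adaptively queries pairs $(s,a)$, receives independent draws from $P(\cdot|s,a)$, and outputs $X$ after $N$ queries. This model includes rollouts, resets and importance sampling.

**Definition 3.1.** Let $m\in(0,\infty)$ and $k\in(1,\infty]$. An *$(m,k)$-estimator* of $f$ satisfies $\mathbb E_PX=f(P)$ for $P\in\mathcal K$, and
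$$\sup_{P\in\mathcal K}\mathbb E_PN^m<\infty,\qquad\sup_{P\in\mathcal K}\|X\|_{L^k(P)}<\infty.$$
Its *order* is $\tau:=2m(1-1/k)$.

Bounded expected cost and variance correspond to $(m,k)=(1,2)$, so $\tau=1$. For $d$ and $g$, we impose no condition on the mean at kernels where $u(v)$ is not unique.

## 4 Towards unbiased RPG: Relating moments to smoothness

We first find how smoothly the robust quantities depend on $P$. We then show that this smoothness decides which orders are attainable. Define
$$\bar q:=\begin{cases}1&\text{if }p=1,\\ \infty&\text{if }q\text{ is an even integer},\\ q&\text{otherwise.}\end{cases}$$

### 4.1 Regularity of the worst quantities

**Proposition 4.1.** For every finite $\zeta\in(0,\bar q]$, the map $P\mapsto\rho$ on $\mathcal K$ extends to a $\Lambda^\zeta$ function on the ambient space that is constant outside a compact set. The same holds for $d$ and $g$ for every finite $\zeta\in(0,\bar q-1]$.

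These exponents are attained by the following skeleton $\mathcal M_4$. It has states $1,\dots,4$, actions $a=\pm1$, uniform $\mu$, no reward uncertainty, and a common radius $\beta\in(0,1/8]$. The rewards are
$$R_0(\cdot,a)=\tfrac13(1,\,-1,\,c+a,\,c),\qquad c:=2\text{ if }p=1,\quad c:=0\text{ otherwise.}$$
The policy is uniform. Its only parameter $x$ enters through $\pi_3(a)=(1+ax)/2$, at $x=0$. For $|\theta|\le1/2$, both actions follow
$$P_\theta=\frac14\begin{pmatrix}1&1&1&1\\1&1&1&1\\1+\theta&1-\theta&1&1\\1-\theta&1+\theta&1&1\end{pmatrix}\in\mathcal K.$$
The $s$-rectangular ball of radius $1/8$ corresponds to $\beta=2^{-1/p}/8$.

**Proposition 4.2.** Let $t:=\gamma\theta/2\neq0$. On $\mathcal M_4$,
$$\rho=H(c/6-\gamma\beta\kappa),\qquad d(3)=3g=H(1/4-\gamma\beta u_3),$$
where
$$(\kappa,u_3)=\begin{cases}\Big(\tfrac13(2+2|t|^q)^{1/q},\ \varphi(t)(2+2|t|^q)^{-1/p}\Big)&\text{if }p>1,\\[3pt] \Big(\tfrac16(3+|t|),\ \tfrac12\mathbb 1\{t>0\}\Big)&\text{if }p=1.\end{cases}$$

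For $p>1$, the singularity occurs when the value of a state crosses the $q$-mean. The adversary then switches from adding mass to that state to removing it.

### 4.2 Moments force smoothness

**Lemma 4.3.** Let $P_\theta(s'|s,a)=P(s'|s,a)\big(1+\langle\theta,\chi(s,a,s')\rangle\big)$ be kernels, where $\|\chi\|_2\le1$ and $\|\theta\|_2\le1/2$. Suppose that $\mathbb E_\theta N^m$ and $\|X\|_{L^k(P_\theta)}$ are bounded in $\theta$. Set $f(\theta):=\mathbb E_\theta X$.

1. Near $0$, $f$ is in $\Lambda^\zeta$ for all $0<\zeta<\tau$.
2. If $f(\theta)=f(0)+\psi(\theta)+o(\|\theta\|^\zeta)$ with $\psi$ positively homogeneous of degree $\zeta\in(0,\tau]$, then $\psi$ is $C^\infty$.

The second statement includes $\zeta=\tau$, which decides the boundary cases below.

### 4.3 Smoothness gives estimators

**Lemma 4.4.** Let $F\in\Lambda^\zeta$ be constant outside a compact set, and let $W_1,W_2,\dots$ be i.i.d. in a unit cube. If $2m(1-1/k)<\zeta$, then $F(\mathbb EW_1)$ has an unbiased estimator for which $\mathbb EN^m$ and $\|X\|_{L^k}$ are bounded uniformly over the law of $W_1$. When $k=\infty$, the output can be kept within any prescribed distance of the range of $F$.

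## 5 Estimating the robust policy gradient

Combining these results gives our main theorem.

**Theorem 5.1.** Let $p\in[1,\infty]$, $m\in(0,\infty)$ and $k\in(1,\infty]$.

1. Every skeleton admits an $(m,k)$-estimator of $\rho$ if and only if $2m(1-1/k)<\bar q$.
2. Every skeleton admits an $(m,k)$-estimator of $g$ if and only if $2m(1-1/k)<\bar q-1$. The same holds for $d$.
3. Every skeleton with $\mu>0$ admits an exact sampler of $d/H$ with $\sup_{\mathcal K}\mathbb EN^m<\infty$ if and only if $2m<\bar q-1$.

Each impossibility holds on $\mathcal M_4$, for every $\gamma\in(0,1)$.

With bounded variance and expected cost, the return is thus estimable without bias for all $1<p<\infty$, but its gradient only for $1<p\le2$. The non-robust gradient has estimators of every order. RPG shares that property only for $p\in\{2,\frac43,\frac65,\dots\}$.

The estimators behind Theorem 5.1 query every state-action pair. For $1<p\le2$, the rank-one structure allows a much cheaper one. Set
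$$\|w\|:=S^{-1/q}\|w\|_q,\qquad\bar\kappa:=S^{-1/q}\kappa_q,\qquad b_{s,a}:=S^{1/q}\beta_{s,a}.$$
With $D:=(I-\gamma P^\pi)^{-1}$, define two nominal value functions $y:=Dr^\pi$ and $z:=\gamma Db^\pi$. By (1), $v=y-\sigma z$, where $\sigma:=\bar\kappa(v)$ is the normalized spread of the robust value. Hence $\sigma$ solves the first equation below, and we define $\bar u$ and $\nu$ by the other two:
$$\sigma=\bar\kappa(y-\sigma z),\qquad\bar u=S^{-1/q}u(y-\sigma z),\qquad\nu=\frac{\bar u}{1+\langle\bar u,z\rangle}.\tag{3}$$
Theorem 4.6 of [3] now reads
$$d^\top=(\mu-\langle\mu,z\rangle\nu)^\top D.\tag{4}$$

For any pair $(y,z)$ with $\|y\|\le2H$ and $\bar\kappa(z)\le1-\frac1{6H}$, the first equation in (3) has a unique solution by contraction. Let $\Phi(y,z):=(\sigma,\nu,\sigma\nu)$ there. Set $\Phi:=0$ elsewhere, and also when $\sigma=0$.

A *rollout* follows $\pi$ and stops with probability $1-\gamma$ after each step. Let $Y$, $Z$ and $\Psi$ be the sums of $r$, $\gamma b$ and $\nabla\log\pi$ along it, subscripted by its start. A *sweep* runs one rollout from each state and records $W=(Y_s,Z_s)_s$. Put $\eta:=\min\{1,q-2\}$ for $q>2$, and $\eta:=1$ for $q=2$.

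> **Algorithm 1: Unbiased RPG for $1<p\le2$**
>
> 1. Run one rollout from $\mu$. With probability $1-1/S$, return $Y_\mu\Psi_\mu$.
> 2. Otherwise, draw $L\ge0$ with probabilities $\lambda_\ell\propto2^{-(1+\eta/2)\ell}$ and run $2^{L+1}$ sweeps. Let $\bar W$ be their average, and $\bar W',\bar W''$ the averages of the two halves.
> 3. Set $(\hat\sigma,\hat\nu,\hat\xi):=\Phi(W_1)+\lambda_L^{-1}\big[\Phi(\bar W)-\tfrac12\Phi(\bar W')-\tfrac12\Phi(\bar W'')\big]$.
> 4. Run a fresh sweep and return
> $$Y_\mu\Psi_\mu-SZ_\mu\Big[\hat\sigma\Psi_\mu+\sum_s\big(\hat\nu(s)Y_s-\hat\xi(s)Z_s\big)\Psi_s\Big].$$

### 5.1 Complexity analysis

**Theorem 5.2.** Let $1<p\le2$, $P\in\mathcal K$ and $\|\nabla\pi_s(a)\|_2\le G\pi_s(a)$. For a constant $c_p$ depending only on $p$, Algorithm 1 satisfies
$$\mathbb EX=g,\qquad\mathbb EN\le c_pH,\qquad\mathbb E\|X\|_2^2\le c_pG^2\Big(H^4+S^{1-2/p}(H+1/\sigma)^{c_p}\Big).$$

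The algorithm does not need to know $\sigma$. The threshold $p=2$ appears here for a second reason. A ball that fits in the simplex has $b_{s,a}\le2S^{-1/p}$. Computing the correction with probability $1/S$ therefore adds variance of order $S^{1-2/p}$, which is bounded exactly when $p\le2$.

For $p>2$, some bias must be accepted. The next result gives its price.

**Theorem 5.3.** Let $2<p<\infty$, and let the target be $d$ or $g$.

1. On $\mathcal M_4$, suppose an estimator has bias at most $\delta$, variance at most $V$ and expected sample size at most $C$ throughout $\mathcal K$. For small $\delta>0$,
$$C\,(V+\delta^2)\gtrsim\delta^{-2(p-2)}.$$
2. For every skeleton, $\delta\in(0,1)$ and integer $n\ge1$, there is an estimator with bias at most $\delta$, $C\lesssim n$ and $V\lesssim\delta^{-2(p-2)}/n$.

Hence root-mean-square error $\epsilon$ takes $\Theta(\epsilon^{-2(p-1)})$ samples in the worst case. For $p\in\{1,\infty\}$, every estimator with finite $C$ and $V$ has worst-case bias at least a positive constant on $\mathcal M_4$.

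**Balls truncated by the simplex.** One may instead intersect the ball with the simplex and let $P$ range over all kernels. The positive results do not survive this change, even for $p=2$.

**Proposition 5.4.** For truncated balls and every $p\in[1,\infty]$, there is a four-state skeleton on which neither $d$ nor $g$ has an estimator of order $\tau\ge1$.

**Generalization to arbitrary norms.** Fix a norm on $\mathbb R^S$, and use it in place of $\ell_p$ to define $\kappa$, $u$ and the $(s,a)$-rectangular ball. Let $\zeta^*$ be the supremum of those $\zeta$ for which $u$ is single-valued and in $\Lambda^\zeta$ on non-constant vectors. Set $\zeta^*:=0$ if there is none.

**Theorem 5.5.** If $\tau<\zeta^*$, then $d$ and $g$ have $(m,k)$-estimators for every skeleton on $S$ states. If $\tau>\zeta^*$, both fail to have one for some skeleton.

In particular, every polyhedral norm with $S\ge3$ fails at every order.

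## 6 Discussion

The closed form of [3] makes RPG as cheap to compute as the standard gradient for all $p$. With sampled transitions, the usual guarantees of unbiasedness and $\epsilon^{-2}$ sample complexity carry over exactly when $1<p\le2$.

Our lower bounds are worst-case over $P$ and are driven by near-ties in the value function. They concern the gradient at a given policy, so they leave room for optimization methods that smooth the objective. The constants in Theorems 5.1 and 5.3 depend on the skeleton, and those theorems count samples only. The best dependence on $H$ and $\sigma$ in Theorem 5.2 remains open.

## Appendix A. Regularity of the worst quantities

### A.1 Proof of Proposition 4.1

On $\mathcal K$, the robust Bellman operator is a $\gamma$-contraction and $\|v\|_\infty\le H$. Hence $v$ is Lipschitz in $P$. For $p\in\{1,\infty\}$, a Lipschitz extension and a cutoff prove the claim.

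Let $1<q<\infty$. We have $\varphi\in\Lambda^{q-1}$. Recall that for $\zeta>1$, the class $\Lambda^\zeta$ is preserved by composition and by the implicit function theorem.

The map $\omega_q$ is monotone and commutes with adding constants, so it is Lipschitz. If $q>2$, its defining equation has $\omega$-derivative $-(q-1)\sum_s|v(s)-\omega|^{q-2}$. This is nonzero at non-constant $v$, so $\omega_q\in\Lambda^{q-1}$ there. For all $1<q<\infty$, it follows that $u\in\Lambda^{q-1}$ on non-constant vectors. Since $u=\nabla\kappa_q$, we get $\kappa_q\in\Lambda^q$ there.

The equation for $v$ in (1) has Jacobian $I-\gamma(P^\pi-\beta^\pi u^\top)$. This is invertible on $\mathcal K$ because the worst kernel is stochastic. Near each point of $\mathcal K$, the equation therefore has a $\Lambda^q$ solution. By continuity and local uniqueness, it agrees with the robust value on $\mathcal K$. Formulas (1) and (2) give local $\Lambda^{q-1}$ extensions $F_i$ of $d$ and $g$. If $q$ is even, $\varphi$ is a polynomial and all these maps are $C^\infty$.

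Finally, take finitely many smooth compactly supported cutoffs $\phi_i\ge0$ subordinate to these neighborhoods, with $\sum_i\phi_i\le1$ and equality on $\mathcal K$. Let $F_*$ be any value of the target. Then $\sum_i\phi_iF_i+(1-\sum_i\phi_i)F_*$ is the required extension. The return is treated in the same way. ∎

### A.2 Proof of Proposition 4.2

Let $w:=\frac13(1,-1,c+t,c-t)$ and $\kappa:=\kappa_q(w)$. The mean of $w$ is $c/6$, and
$$\gamma P_\theta w=\tfrac{\gamma c}6\mathbf 1+\tfrac13(0,0,t,-t).$$
Hence $v=w+\gamma H(c/6-\beta\kappa)\mathbf 1$ solves (1). Averaging gives $\rho$.

For $p>1$, the entries of $w$ are symmetric about $0$, so $\omega=0$ is a minimizer. This gives $\kappa$ and $u_3$. For $p=1$, $\kappa$ is half the range of $w$. The vector $u$ equals $\frac12$ at the largest entry, which is state $3$ or $4$, and $-\frac12$ at state $2$.

The worst kernel enters state $3$ with probability $\frac14-\beta u_3$ from every state. Since $\sum_sd(s)=H$, we obtain $d(3)=\frac14+\gamma H(\frac14-\beta u_3)$. Lastly, $Q(3,1)-Q(3,-1)=\frac23$, so $g=d(3)/3$. ∎

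## Appendix B. Moments and smoothness

### B.1 Proof of Lemma 4.3

Let $\chi_i$ be the value of $\chi$ at the $i$-th observed transition, and set
$$\mathcal L_n(\theta):=\prod_{i\le\min(N,n)}(1+\langle\theta,\chi_i\rangle).$$
If $U$ is determined by the internal randomness and the first $n$ answers, then $\mathbb E_\theta U=\mathbb E_0[U\mathcal L_n(\theta)]$. The following bounds hold factor by factor, for real $\theta$ and $\theta'$:
$$|\mathcal L_n(\theta+\mathrm i\theta')|\le e^{2n\|\theta'\|_2^2}\mathcal L_n(\theta)\quad\text{if }\|\theta\|_2\le\tfrac12,\tag{5}$$
$$\mathcal L_n(\theta)^2\le e^{2n\|\theta\|_2^2}\mathcal L_n(2\theta)\quad\text{if }\|\theta\|_2\le\tfrac14.\tag{6}$$
The first uses $1+\langle\theta,\chi_i\rangle\ge\frac12$. The second uses $(1+x)^2\le(1+2x)(1+2x^2)$ for $|x|\le\frac14$.

**Tails.** By Hölder's and Markov's inequalities, uniformly in $\theta$,
$$T_n(\theta):=\mathbb E_\theta\big[|X|\mathbb 1\{N>n\}\big]\lesssim\mathbb P_\theta(N>n)^{1-1/k}\lesssim n^{-\tau/2}.\tag{7}$$
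Near $0$ we can do slightly better. By Cauchy–Schwarz and (6),
$$\mathbb P_\theta(N>n)^2\le e^{2n\|\theta\|_2^2}\,\mathbb P_0(N>n)\,\mathbb P_{2\theta}(N>n).$$
Since $\mathbb E_0N^m<\infty$, we have $\mathbb P_0(N>n)=o(n^{-m})$. The last factor is $O(n^{-m})$. Thus, for each fixed $M$,
$$\sup_{\|\theta\|_2\le M/\sqrt n}T_n(\theta)=o(n^{-\tau/2}).\tag{8}$$

**Decomposition.** Write $f=\sum_{j\ge0}f_j$, where $f_0(\theta):=\mathbb E_\theta[X\mathbb 1\{N\le1\}]$ and
$$f_j(\theta):=\mathbb E_0\big[X\mathbb 1\{4^{j-1}<N\le4^j\}\mathcal L_{4^j}(\theta)\big],\qquad j\ge1.$$
Each $f_j$ is a polynomial. Fix a real $\theta$ with $\|\theta\|_2\le\frac14$. By (5) and (7), $|f_j|\lesssim2^{-j\tau}$ on the complex ball of radius $2^{-j}/4$ around $\theta$. Cauchy's estimates give, for every integer $i\ge0$,
$$\|\nabla^if_j(\theta)\|\le C_i2^{j(i-\tau)}.\tag{9}$$
Interpolating between consecutive orders bounds the $\Lambda^\zeta$-norm of $f_j$ by a multiple of $2^{j(\zeta-\tau)}$. This is summable for $\zeta<\tau$, which proves the first statement.

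**Rescaling.** For the second statement, decrease $m$ so that $\tau=\zeta$. Define
$$\psi_J(x):=2^{J\tau}\Big(\sum_{j\le J}f_j(2^{-J}x)-f(0)\Big).$$
By (8) with $n=4^J$ and the assumed expansion, $\psi_J\to\psi$ uniformly on each ball. By (9), for each $i>\tau$, the derivatives $\nabla^i\psi_J$ are bounded on that ball uniformly in large $J$. Lower derivatives are then bounded by interpolation. The Arzelà–Ascoli theorem shows that $\psi$ is $C^\infty$. ∎

### B.2 Proof of Lemma 4.4

Let $J:=\lceil\zeta\rceil$. Define coefficients $e_j$ and $c_j$ by
$$e(x)=\sum_je_jx^j:=\prod_{i=1}^{J-1}\frac{x-2^{-i}}{1-2^{-i}},\qquad c(x)=\sum_jc_jx^j:=(x-1)e(x).$$
Then $e(1)=1$, and $c(2^{-i})=0$ for $0\le i<J$.

At level $\ell$, take $n:=2^{\ell+J}$ samples with mean $\bar W$. For $h\le n$, let $U_hF$ be the average of $F(\bar W_{\mathcal I})$ over all $h$-element subsets $\mathcal I$, where $\bar W_{\mathcal I}$ is the subsample mean. Set
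$$A_\ell:=\sum_je_jU_{2^{\ell+j}}F,\qquad\Delta_\ell:=\sum_jc_jU_{2^{\ell+j}}F.$$
The expectation of $U_hF$ is that of $F$ at a mean of $h$ samples. It does not depend on $n$, and it tends to $F(\mathbb EW_1)$. Therefore
$$\mathbb E\Delta_\ell=\mathbb EA_{\ell+1}-\mathbb EA_\ell,\qquad\mathbb EA_\ell\to F(\mathbb EW_1).\tag{10}$$

We claim that, for every realization of the samples,
$$|\Delta_\ell|\lesssim2^{-\ell\zeta/2}.\tag{11}$$
Consider a monomial of degree $i\in\{1,\dots,J\}$. At $\bar W_{\mathcal I}$, it equals $h^{-i}$ times a sum over $i$-tuples of indices in $\mathcal I$. A tuple with $i'$ distinct indices lies in a uniform $\mathcal I$ with probability
$$\frac{h(h-1)\cdots(h-i'+1)}{n(n-1)\cdots(n-i'+1)},\qquad1\le i'\le i.$$
So for any polynomial $T$ of degree at most $J$, $U_hT$ is a polynomial in $1/h$ of degree less than $J$. The roots of $c$ then give $\sum_jc_jU_{2^{\ell+j}}T=0$.

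This identity is deterministic, so we may take $T$ to be the Taylor polynomial of $F$ of degree $J-1$ at $\bar W$. The remainder is $O(|\bar W_{\mathcal I}-\bar W|^\zeta)$. Its average over $\mathcal I$ is $O(h^{-\zeta/2})$, by Hoeffding's inequality for sampling without replacement. This proves (11).

Choose $m'>m$ with $2m'(1-1/k)<\zeta$. Draw $L\ge\ell_0$ with probabilities $\lambda_\ell\propto2^{-m'(\ell-\ell_0)}$, and output
$$X:=A_{\ell_0}+\Delta_L/\lambda_L.$$
This is unbiased by (10) and (11). It uses $O(2^L)$ samples, so $\mathbb EN^m$ is bounded. The term $A_{\ell_0}$ is bounded, and for $k<\infty$,
$$\mathbb E|\Delta_L/\lambda_L|^k\lesssim\sum_\ell2^{\ell(m'(k-1)-k\zeta/2)}<\infty.$$
For $k=\infty$, we have $m'<\zeta/2$. Hence $|\Delta_L/\lambda_L|\lesssim2^{-\ell_0\zeta/2}$, with a constant independent of $\ell_0$. Moreover, $A_{\ell_0}-F(\bar W)\to0$ uniformly as $\ell_0\to\infty$, by $e(1)=1$, Hoeffding's inequality and the uniform continuity of $F$. A large $\ell_0$ gives the last claim. ∎

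## Appendix C. Robust policy gradient

### C.1 Proof of Theorem 5.1

**Sufficiency.** Query each pair $(s,a)$ once and encode the answers by indicator vectors. This gives a vector in a unit cube with mean $P$. Proposition 4.1 and Lemma 4.4 then prove sufficiency in statements 1 and 2.

For statement 3, represent $d/H$ by its first $S-1$ coordinates. Since $d\ge\mu>0$, these lie in a compact subset of the open convex set $\mathcal O:=\{x>0:\sum_ix_i<1\}$. With small enough neighborhoods in Appendix A.1, the extension also takes values in a compact subset of $\mathcal O$. Lemma 4.4 with $k=\infty$ gives an unbiased $X\in\mathcal O$. A state drawn from the distribution represented by $X$ has law $d/H$.

**Necessity.** The family $P_\theta$ on $\mathcal M_4$ has the form required by Lemma 4.3. By part 1 of that lemma, the mean of an estimator is continuous at $\theta=0$. For $\theta\ne0$, it is given by Proposition 4.2.

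Let $1<p<\infty$. The return has leading term $\psi\propto|\theta|^q$. Both $d(3)$ and $g$ have leading term $\psi\propto\operatorname{sign}(\theta)|\theta|^{q-1}$. The coefficients are nonzero, and these functions are $C^\infty$ only if $q$ is an even integer. For all other $q$, part 2 of the lemma excludes $\tau\ge q$ and $\tau\ge q-1$, respectively.

Let $p\in\{1,\infty\}$. The return has $\psi\propto|\theta|$, which excludes $\tau\ge1$. Both $d(3)$ and $g$ jump at $0$, which excludes every order.

Finally, the indicator that an exact sampler returns state $3$ is an $(m,\infty)$-estimator of $d(3)/H$. ∎

### C.2 Proof of Theorem 5.2

Constants in this proof depend only on $p$. We write $\mathrm{poly}$ for any bound of the form $c(H+1/\sigma)^c$.

**Step 1: the true pair lies inside the domain of $\Phi$.** Moving mass $\beta_{s,a}/2$ between two states stays within the ball. Hence every entry of $P(\cdot|s,a)$ is at least $\beta_{s,a}/2$, and
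$$\beta_{s,a}\le2/S,\qquad b_{s,a}\le2S^{-1/p}.\tag{12}$$
In particular, $\|y\|_\infty\le H$ and $\|z\|_\infty\le2H$.

Take any zero-sum $u$ with $\|u\|_p\le1$. Let $D_1$ be the occupation matrix of the stochastic matrix $P^\pi-\beta^\pi u^\top$. Put $t:=\gamma u^\top D\beta^\pi$ and $t_1:=\gamma u^\top D_1\beta^\pi$. The resolvent identity gives $D\beta^\pi=(1+t)D_1\beta^\pi$, and so $(1+t)(1-t_1)=1$.

Since $\|u\|_1\le S^{1/q}$, (12) gives $|t_1|\le2H$. Thus $|1+t|\ge1/(3H)$. Scaling $u$ continuously to $0$ shows that $1+t$ is positive. Minimizing over $u$ yields
$$\bar\kappa(z)\le1-\tfrac1{3H}.\tag{13}$$
The domain of $\Phi$ therefore contains a ball of radius $1/(6H)$ around $(y,z)$, in the norm $\|\cdot\|$.

On the whole domain, the solution of (3) has $\sigma\le12H^2$ and $\|\nu\|_1\le6H$. So $\Phi$ is bounded by $\mathrm{poly}$ in $\ell_1$-norm.

**Step 2: a Taylor bound independent of $S$.** Let $\mathcal J(w):=\varphi(w)/S$. We measure it in the norm dual to $\|\cdot\|$, which dominates the $\ell_1$-norm. Its derivative is $h\mapsto(q-1)|w|^{q-2}h/S$. By Hölder's inequality, this has operator norm at most $(q-1)\|w\|^{q-2}$.

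For $2<q\le3$, we have $\big||x|^{q-2}-|x'|^{q-2}\big|\le|x-x'|^{q-2}$. For $q>3$, the same difference is $O\big((|x|+|x'|)^{q-3}|x-x'|\big)$. For $q=2$, the derivative is constant. Hölder's inequality now shows that the derivative is $\eta$-Hölder on balls of radius $\mathrm{poly}$, with constant $\mathrm{poly}$.

With $w:=y-\sigma z-\omega\mathbf 1$ and $\sigma>0$, the first equation in (3) is equivalent to the system
$$\|w\|^q-\sigma^q=0,\qquad\langle\mathcal J(w),\mathbf 1\rangle=0$$
in the two unknowns $(\sigma,\omega)$. At the true pair, its Jacobian is triangular, because the $\omega$-derivative of the first equation vanishes. The diagonal entries have magnitudes
$$q\sigma^{q-1}(1+\langle\bar u,z\rangle)\ge\frac{\sigma^{q-1}}{3H},\qquad\frac{q-1}S\sum_s|w(s)|^{q-2}\ge\frac{\sigma^q}{4H^2}.$$
Here we used (13) and $\|w\|_\infty\le2H$. The inverse Jacobian is thus bounded by $\mathrm{poly}$.

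The contraction proof of the implicit function theorem gives a solution $(\sigma,\omega)$ on a ball of radius $1/\mathrm{poly}$ around $(y,z)$, with $\Lambda^{1+\eta}$-norm at most $\mathrm{poly}$. By uniqueness, it is the solution that defines $\Phi$. Also,
$$\nu=\frac{\mathcal J(w)}{\sigma^{q-1}+\langle\mathcal J(w),z\rangle},$$
and the denominator stays above $1/\mathrm{poly}$ on a ball of radius $1/\mathrm{poly}$. Hence there is a linear map $\mathcal A$, of norm at most $\mathrm{poly}$, such that
$$\big\|\Phi((y,z)+h)-\Phi(y,z)-\mathcal Ah\big\|_1\le\mathrm{poly}\cdot\|h\|^{1+\eta}\tag{14}$$
for $\|h\|\le1/\mathrm{poly}$. Since $\Phi$ is bounded, (14) holds for all $h$ after enlarging $\mathrm{poly}$.

**Step 3: estimating $\Phi$.** The length $T$ of a rollout has $\mathbb ET^j\lesssim H^j$ for each fixed $j$. Moreover,
$$|Y|\le T,\qquad|Z|\le2S^{-1/p}T,\qquad\|\Psi\|_2\le GT.\tag{15}$$
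A sweep has mean $(y,z)$. For fixed $j\ge q$, apply Jensen's inequality to the average over states and the Marcinkiewicz–Zygmund inequality at each state. The mean $\bar W_n$ of $n$ sweeps then satisfies
$$\mathbb E\|\bar W_n-(y,z)\|^j\lesssim(H/\sqrt n)^j.$$
Smaller $j$ follow from Jensen's inequality.

Let $\Delta_\ell$ be the bracket in line 3 of the algorithm when $L=\ell$. The constant and linear terms of (14) cancel in it, so
$$\mathbb E\|\Delta_\ell\|_1^2\le\mathrm{poly}\cdot2^{-(1+\eta)\ell}.$$
The expectations telescope, and $\mathbb E\Phi(\bar W_n)\to\Phi(y,z)$ by (14). Thus $(\hat\sigma,\hat\nu,\hat\xi)$ has mean $(\sigma,\nu,\sigma\nu)$. Its second moment in $\ell_1$-norm is at most $\mathrm{poly}\cdot\sum_\ell2^{-\eta\ell/2}$. The expected number of sweeps is $\sum_\ell\lambda_\ell2^{\ell+1}=O(1)$.

**Step 4: the gradient.** By (1), $Q$ is the nominal Q-value of the reward $r-\sigma\gamma b$. The standard likelihood-ratio identity [4], applied to this fixed reward, gives
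$$\sum_{s',a}D(s,s')Q(s',a)\nabla\pi_{s'}(a)=\mathbb E[(Y_s-\sigma Z_s)\Psi_s].$$
Together with (4), this yields
$$g=\mathbb E[(Y_\mu-\sigma Z_\mu)\Psi_\mu]-\mathbb E[Z_\mu]\sum_s\nu(s)\,\mathbb E[(Y_s-\sigma Z_s)\Psi_s].$$
The first rollout, the estimate of $\Phi$ and the fresh sweep are independent, so $\mathbb EX=g$.

Lines 2–4 run with probability $1/S$ and use $O(SH)$ queries in expectation. Hence $\mathbb EN\lesssim H$.

The term $Y_\mu\Psi_\mu$ has second moment $O(G^2H^4)$. Condition on $(\hat\sigma,\hat\nu,\hat\xi)$ and apply Minkowski's inequality with (15). The correction then has second moment at most
$$S^{-1}\cdot S^2\cdot S^{-2/p}\,G^2\,\mathrm{poly}=S^{1-2/p}G^2\,\mathrm{poly}.\qquad∎$$

### C.3 Proof of Theorem 5.3

Let $\zeta:=q-1=1/(p-1)\in(0,1)$.

**Lower bound.** We use a Hellinger change-of-measure inequality, as in [20]. We may take $X$ scalar, with target $d(3)$ or $g$. Compare $\theta=h$ with $\theta=-h$.

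One query has Kullback–Leibler divergence at most $3h^2$. By the chain rule, the laws $\mathbb P_\pm$ of the whole run satisfy
$$\int\big(\sqrt{\mathrm d\mathbb P_+}-\sqrt{\mathrm d\mathbb P_-}\big)^2\le\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le3h^2C.$$
Let $\Gamma:=|\mathbb E_+X-\mathbb E_-X|$. Center $X$ at the midpoint of its two means and apply Cauchy–Schwarz. This gives
$$\Gamma^2\le3h^2C\,(4V+\Gamma^2).\tag{16}$$
By Proposition 4.2, the two targets differ by at least a constant times $h^\zeta$. Taking $h$ to be a suitable multiple of $\delta^{p-1}$ ensures $\Gamma\ge\delta$. Then (16) yields
$$C(4V+\delta^2)\ge\frac{\delta^2}{3h^2}\gtrsim\delta^{-2(p-2)}.$$
For $p\in\{1,\infty\}$, (16) forces $\Gamma\to0$ as $h\to0$. The worst-case bias is therefore at least half the jump of the target.

**Upper bound.** Use $A_0$ and $\Delta_\ell$ from Appendix B.2, with the extension of Proposition 4.1. Choose $\ell_*$ with $2^{\ell_*}$ a large enough multiple of $\delta^{-2/\zeta}$. For $0\le\ell\le\ell_*$, set
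$$\lambda_\ell:=c\,2^{-\ell}2^{-(\ell_*-\ell)(1-\zeta)/2},\qquad c:=1-2^{-(1-\zeta)/2}.$$
Then $\sum_\ell2^\ell\lambda_\ell\le1$. Output $A_0+\Delta_\ell/\lambda_\ell$ with probability $\lambda_\ell$, and $A_0$ with the remaining probability.

The expected cost is $O(1)$. By (10) and (11), the bias is at most $\delta$, and the second moment is at most a constant times
$$1+\sum_{\ell\le\ell_*}2^{-\ell\zeta}/\lambda_\ell\lesssim2^{\ell_*(1-\zeta)}\lesssim\delta^{-2(p-2)}.$$
Averaging $n$ independent copies proves statement 2. Taking $\delta$ of order $\epsilon$ and $V$ of order $\epsilon^2$ in both statements gives the sample complexity. ∎

## Appendix D. Other uncertainty sets

### D.1 Proof of Proposition 5.4

For $p\in\{1,\infty\}$, use $\mathcal M_4$. Otherwise, take states $0,1,2,3$ and start at $0$. States $1,2,3$ are absorbing and certain, with rewards $\frac12,\frac12,0$. State $0$ has reward $0$, radius $\frac18$, and nominal row
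$$\big(\tfrac14,\ t,\ \tfrac12-t,\ \tfrac14\big),\qquad0<t\le\tfrac14.$$
Only the nonnegativity constraint at state $1$ can bind.

If that constraint is dropped, the Bellman equation at state $0$ is
$$v(0)=\gamma\big(v(0)/4+H/4-\kappa_q(v)/8\big).$$
It does not involve $t$, and it has a unique solution $v^*$ by contraction. This is the robust value at $t=\frac14$, and its maximum is attained at state $1$. Hence $u^*:=u(v^*)$ has $u^*(1)>0$. Set $t_0:=u^*(1)/8$ and $t:=t_0(1+\theta)$, with $|\theta|\le\frac12$.

For $\theta\ge0$, the unconstrained minimizer is feasible. The worst row thus puts mass $t_0\theta$ on state $1$.

For $\theta<0$, that mass is zero. Otherwise no nonnegativity constraint would bind, so by convexity the row would minimize over the whole ball. Then $v=v^*$ and the mass would be $t_0\theta<0$, a contradiction.

Since $d(0)$ is constant for $\theta\ge0$, it follows that $d(1)$ is a positive multiple of $\max\{\theta,0\}$. Lemma 4.3 with $\zeta=1$ excludes $\tau\ge1$.

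For the gradient, give state $1$ two actions $a=\pm1$ with rewards $(1+a)/2$, and let $\pi_1(a)=(1+ax)/2$ at $x=0$. Then $g=d(1)/2$. ∎

### D.2 Proof of Theorem 5.5

If $\tau<\zeta^*$, then $\kappa\in\Lambda^{1+\zeta}$ on non-constant vectors for some $\zeta>\tau$. The implicit function argument of Appendix A.1 gives $\Lambda^\zeta$ extensions of $d$ and $g$, and Lemma 4.4 applies.

For the converse, fix a non-constant $\bar v$. Since $u$ is invariant under positive scaling, we may assume $\|\bar v\|_\infty\le\frac14$. Let $U$ be the uniform kernel and $r:=(I-\gamma U)\bar v$. Take a small common radius $\beta$. Give each state two actions $a=\pm1$ with equal transitions and rewards $r(s)+a/2$. Let $\pi_s(a)=(1+ax_s)/2$ at $x=0$, so that $g=d/2$.

Choose a zero-sum $w$ with $\langle w,\bar v\rangle=1$. For small $h\in\mathbb R^S$, the kernel $P_h:=U+hw^\top$ lies in $\mathcal K$. By (1), its robust value equals
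$$\bar v+\frac{\gamma h}{1-\gamma\langle w,h\rangle}$$
up to an additive constant. This expression is a local diffeomorphism in $h$. Wherever $u$ is unique, which is almost everywhere, (2) gives
$$\gamma\beta H\,u^\top=\mu^\top-d^\top(I-\gamma P_h).$$

Suppose each of these skeletons has an estimator of order $\tau$, and let $\zeta<\tau$. After rescaling $h$, Lemma 4.3 shows that its mean is in $\Lambda^\zeta$ near $h=0$. Thus $\nabla\kappa$ agrees almost everywhere near $\bar v$ with a $\Lambda^\zeta$ function. Since $\kappa$ is Lipschitz, it is continuously differentiable there, with that gradient. As $\bar v$ and $\zeta<\tau$ were arbitrary, $\zeta^*\ge\tau$. ∎
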